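# Conditions for Isotone Optimal Solutions without Compactness or Semicontinuity

Claude

*Autonomous unpublished manuscript*

Topkis obtained isotone optimal solutions for parameterized submodular minimization by assuming compact constraint sets and a lower semicontinuous objective. This paper shows that, on the set of parameters where the minimum is attained, both assumptions can be deleted in two cases. In the first, the parameter set is a chain and the lattice has no infinite crown. In the second, the parameter set is any poset and the lattice embeds in the lattice of down-sets of a poset with no infinite antichain. For the conclusion to hold in all such problems, the first condition is necessary among lattices in which bounded countable sets have suprema, and the second is necessary among compact sublattices of a countable product of real lines. With parameters in a subset of the plane, the conclusion can fail on a complete lattice of breadth two.

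---

WE ASK on which lattices the order structure of a minimization problem is enough, with no help from topology, to make some optimal solution an isotone function of the parameter. The problems are

$$\min f(x,t),\qquad x\in S_t, \tag{1}$$

where $t$ ranges over a poset $T$ and each $S_t$ lies in a lattice $S$. Let $S_t^*$ be the set of optimal solutions, and let $T^*$ be the set of $t$ for which it is nonempty. We seek an *isotone optimal selection*, that is, points $s_t\in S_t^*$ for $t\in T^*$ such that $t\le u$ implies $s_t\le s_u$.

Topkis [8, Theorem 6.1] showed that submodularity and antitone differences make $S_t^*$ ascending. To pass from sets to points he assumed compactness and lower semicontinuity, and took the least element of each $S_t^*$ [8, Theorem 6.2]. Without those assumptions least elements need not exist, and the choices at different parameters have to be coordinated.

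As an application, consider a project whose activities form a poset $A$ under precedence. Activity $i$ has a degree of completion $x_i\in[0,1]$, and it can be started only when its predecessors are finished. The plans form the lattice

$$S=\{x\in[0,1]^A:\ i<j\text{ and }x_j>0\text{ imply }x_i=1\}. \tag{2}$$

Charges that fall due on completion can destroy lower semicontinuity. We will find that every problem of Topkis's type on (2) has an isotone optimal selection if and only if $A$ contains no infinite set of mutually unordered activities.

Section 1 gives the definitions and the earlier results that we use. Section 2 gives three ways of reducing one selection problem to others.

Section 3 treats a parameter that ranges over a chain. A selection then exists in every lattice with no infinite crown. The lattice need not be distributive, complete, or finite dimensional.

Section 4 treats arbitrary parameter sets, for a class of distributive lattices that we call narrow. Section 5 constructs ascending families with no isotone selection.

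Section 6 gives the results for (1). Theorem 6.1 is the main existence theorem, and Theorem 6.2 gives its converses. Theorem 6.3 contains the existence of a selection in both Theorem 6.1 and Topkis's theorem. Theorem 6.4 replaces compact constraint sets by closed ones in a separable Banach lattice when the parameter is real. Section 7 notes what remains open.

Much later work weakens the algebraic hypotheses of [8]. Examples are the papers of Milgrom and Shannon [6], Quah and Strulovici [7], and Che, Kim, and Kojima [2]. Veinott [9] and Kukushkin [4] obtain selections from weakly ascending families whose values satisfy a completeness condition.

Two papers come closest to ours. Kukushkin [4] proved that no completeness is needed when $S$ is a sublattice of a finite product of chains. Duffus, Laflamme, Pouzet, and Woodrow [3] studied selection from *order-convex* sublattices. They proved that it is always possible in the lattice of down-sets of a poset with no infinite antichain. They also proved that it can fail in any complete lattice containing an order copy of the power set of the integers. Theorem 4.1 contains both of these positive results. Theorem 3.1 shows that, for chains of parameters, the obstruction found in [3] is the only one in a complete lattice, even when the sublattices are not convex.

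## 1. DEFINITIONS AND EARLIER RESULTS

A family $(X_t)_{t\in T}$ of nonempty subsets of a lattice is *ascending* if $t\le u$, $x\in X_t$, and $y\in X_u$ imply $x\wedge y\in X_t$ and $x\vee y\in X_u$. The case $t=u$ makes each $X_t$ a sublattice. A lattice is *selective* if every ascending family in it, over every poset, has an isotone selection. Sublattices and duals of selective lattices are selective. We use the axiom of choice freely.

Problem (1) is *complementary* if $(S_t)$ is ascending, $f$ is real-valued on $S\times T$, and

$$f(x\wedge y,t)+f(x\vee y,t)\le f(x,t)+f(y,t)$$

for all $x,y,t$, while $f(x,u)-f(x,t)$ is antitone in $x$ whenever $t\le u$. We need two results from [8].

* In a complementary problem, $(S_t^*)_{t\in T^*}$ is ascending [8, Theorem 6.1].
* On a nonempty lattice that is compact in a topology finer than the interval topology, a lower semicontinuous submodular function has a least minimizer [8, Corollary 4.1].

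A *crown* in $S$ is a family of pairs $(a_i,b_i)$ of elements of $S$ such that

$$a_i\le b_j\quad\text{if and only if}\quad i\ne j. \tag{3}$$

Order theorists also call this a standard example. A lattice has *breadth* at most $n$ if it has no crown of $n+1$ pairs.

For each pair of a crown in a product of chains, choose a coordinate in which $a_i$ exceeds $b_i$. These coordinates are distinct, since a coordinate shared by $i$ and $j$ would satisfy $a_i>b_i\ge a_j>b_j\ge a_i$. Hence a subset of $E^n$ that is a lattice in the induced order has no infinite crown, whether or not it is a sublattice. Nor has the lattice of nonnegative vectors with finite support, since there $b_1$ would be positive in infinitely many coordinates.

A subset $x$ of a poset $P$ is a *down-set* if $p\le q\in x$ implies $p\in x$. The down-sets form a lattice $D(P)$ under union and intersection. A lattice is *narrow* if it is isomorphic to a sublattice of $D(P)$ for some $P$ with no infinite antichain. Every sublattice of a finite product of chains is narrow: take for $P$ the disjoint union of the chains, and send $x$ to $\{(i,c):c\le x_i\}$.

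The *lexicographic sum* of nonempty posets $P_q$ over a poset $Q$ is their disjoint union, in which each $P_q$ keeps its order and lies entirely below $P_r$ when $q<r$. An *augmentation* of a poset is a partial order on the same set that contains the given one. A poset is *well-quasi-ordered* if it has no infinite antichain and no infinite strictly decreasing sequence. Call a poset *basic* if it is a chain, is well-quasi-ordered, or is the dual of a well-quasi-ordered poset. We will use the following theorem of Abraham, Bonnet, Cummings, Džamonja, and Thompson [1].

* The posets with no infinite antichain form the least class that contains the basic posets and is closed under augmentation and under lexicographic sums over basic posets.

Finally, $E^\infty$ denotes the product of countably many real lines, with the product order and topology.

## 2. REFINING AN ASCENDING FAMILY

LEMMA 2.1. *If $(X_t)$ is ascending in $S$ and $h:S\to K$ is a lattice homomorphism, then $(h(X_t))$ is ascending. If $k_t$ is an isotone selection from $(h(X_t))$, then $(X_t\cap h^{-1}(k_t))$ is ascending.*

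*Proof.* The first statement is immediate. For the second, if $t\le u$, $h(x)=k_t$, and $h(y)=k_u$, then $h(x\wedge y)=k_t$ and $h(x\vee y)=k_u$. ∎

LEMMA 2.2. *Let $(X_t)$ be ascending in $S$, and let $h_\alpha$ be homomorphisms from $S$ into selective lattices that together separate the points of $S$. If for each $t$ all but finitely many $h_\alpha$ are constant on $X_t$, then $(X_t)$ has an isotone selection.*

*Proof.* Well-order the indices and start with $X_t^0=X_t$. Obtain $(X_t^{\alpha+1})$ from $(X_t^\alpha)$ by Lemma 2.1 with $h=h_\alpha$, and take intersections at limit ordinals.

For fixed $t$, step $\alpha$ changes nothing if $h_\alpha$ is constant on $X_t$. The set therefore changes only finitely often, and the intersections are nonempty. A family of nonempty intersections of ascending families is ascending, so the recursion continues to the end. Every $h_\alpha$ is then constant on each remaining set. The result is an ascending family of singletons, which is an isotone selection. ∎

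The next proof uses the well-ordering device that Kukushkin [4] applied to chains. A set $B$ *lies below* $B'$ if $x\le y$ for all $x\in B$ and $y\in B'$.

LEMMA 2.3. *If $S$ is a union of selective sublattices, and of any two of them one lies below the other, then $S$ is selective.*

*Proof.* Well-order these sublattices, and let $B(t)$ be the first that meets $X_t$. For each $B$, the family $(X_t\cap B)$ is ascending on $\{t:B(t)=B\}$. Choose an isotone selection $s_t$ on each of these sets.

Suppose $t\le u$ and $B(t)\ne B(u)$. If $B(u)$ lay below $B(t)$, then $s_u=s_t\wedge s_u\in X_t$ and $s_t=s_t\vee s_u\in X_u$. Both sublattices would then meet both $X_t$ and $X_u$, and each would precede the other. Thus $B(t)$ lies below $B(u)$, and $s_t\le s_u$. ∎

## 3. SELECTIONS ALONG A CHAIN

In this section $T$ is a chain and $(X_t)$ is ascending in $S$. We repeatedly use the fact that

$$r\le t\le u,\quad a\in X_r,\quad x\in X_t,\quad b\in X_u\qquad\text{imply}\qquad x\vee a\in X_t,\quad x\wedge b\in X_t. \tag{4}$$

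Call $U\subseteq T$ *solvable* if $(X_t)_{t\in U}$ has an isotone selection.

LEMMA 3.1. *If $r$ is the greatest element of $U$ and the least element of $U'$, and $U'$ is solvable, then every isotone selection on $U$ extends to one on $U\cup U'$.*

*Proof.* Let $s$ and $s'$ be isotone selections on $U$ and $U'$. For $t>r$ in $U'$ put $s_t=s'_t\vee s_r$. ∎

Write $t\sim u$ if the closed interval of $T$ between $t$ and $u$ is solvable. Subsets of solvable sets are solvable, so by Lemma 3.1 this is an equivalence relation whose classes are order-convex.

LEMMA 3.2. *If $S$ has no infinite crown, then each equivalence class is solvable.*

*Proof.* Fix $r$ in a class $C$. By Lemma 3.1 and duality, it is enough to solve $U=\{t\in C:t\ge r\}$. If $U$ has a countable cofinal subset, apply Lemma 3.1 repeatedly along a nondecreasing cofinal sequence. We may therefore assume that each countable subset of $U$ has a strict upper bound in $U$. All parameters below belong to $U$.

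We claim that there are $t_0$ and $z\in X_{t_0}$ with the following property. For each $t\ge t_0$ there are $x(t)\in X_t$ and $u(t)>t$ such that $x(t)\le y$ whenever $y\in X_{u(t)}$ and $y\ge z$.

Suppose not. Starting from any $r_0$ and $z_0\in X_{r_0}$, we can then choose $r_0\le r_1\le\cdots$ and $z_0\le z_1\le\cdots$, with $z_n\in X_{r_n}$, so that the property for $(r_{n-1},z_{n-1})$ fails at $t=r_n$. This means that for each $x\in X_{r_n}$ and each $u>r_n$, some $y\in X_u$ has $y\ge z_{n-1}$ and $x\not\le y$.

Fix $u$ greater than all the $r_n$. For $n=1,2,\dots$ in turn, put

$$a_n=z_n\wedge b_1\wedge\cdots\wedge b_{n-1}\in X_{r_n},$$

and choose $b_n\in X_u$ with $b_n\ge z_{n-1}$ and $a_n\not\le b_n$. For $m<n$ we have $a_n\le b_m$ and $a_m\le z_{n-1}\le b_n$. This is an infinite crown, and the claim follows.

Replacing $x(t)$ by $x(t)\vee z$, we may assume $x(t)\ge z$. Moreover,

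$$v\ge u(t),\quad y\in X_v,\quad y\ge z\qquad\text{imply}\qquad x(t)\le y. \tag{5}$$

To see this, take $y'\in X_{u(t)}$ with $y'\ge z$, and apply the claim to $y\wedge y'\in X_{u(t)}$.

Beginning with $t_0$, choose $t_\alpha$ by transfinite recursion so that $t_\alpha\ge u(t_\beta)$ for all $\beta<\alpha$, for as long as this is possible. The sequence is strictly increasing and can stop only at a limit ordinal, so it is cofinal in $U$. Let $\sigma^\alpha$ be an isotone selection on $[t_0,t_\alpha]$. Put $y_\alpha=x(t_\beta)$ if $\alpha=\beta+1$, and $y_\alpha=z$ otherwise. By (5), $z\le y_\alpha\le x(t_\alpha)$.

The *index* of $t\ge t_0$ is the least $\alpha$ with $t\le t_\alpha$. For $t$ of index $\alpha$, define

$$s_t=(\sigma^\alpha_t\vee y_\alpha)\wedge x(t_\alpha).$$

Then $s_t\in X_t$ by (4), and $y_\alpha\le s_t\le x(t_\alpha)$. This selection is isotone among parameters of equal index.

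Let $t$ and $v$ have indices $\beta<\alpha$. If $\alpha=\beta+1$, then $s_t\le x(t_\beta)=y_\alpha\le s_v$. Otherwise $v>t_{\beta+1}\ge u(t_\beta)$, and (5) gives $s_t\le x(t_\beta)\le s_v$. Thus $\{t\in U:t\ge t_0\}$ is solvable, and Lemma 3.1 joins it to $[r,t_0]$. ∎

THEOREM 3.1. *If $T$ is a chain and the lattice $S$ has no infinite crown, then every ascending family $(X_t)_{t\in T}$ in $S$ has an isotone selection.*

*Proof.* By Lemma 3.2 there is a selection $\sigma$ that is isotone on each class. If there is only one class, we are done. Otherwise choose inequivalent $t_0<u_0$, together with $a_0\in X_{t_0}$ and $b_0\in X_{u_0}$.

Suppose we have chosen

$$t_0\le\cdots\le t_{n-1}<u_{n-1}\le\cdots\le u_0,$$

with $t_{n-1}$ and $u_{n-1}$ inequivalent, and points $a_m\in X_{t_m}$ and $b_m\in X_{u_m}$ for $m<n$. Then $a=a_0\vee\cdots\vee a_{n-1}$ is in $X_{t_{n-1}}$, and $b=b_0\wedge\cdots\wedge b_{n-1}$ is in $X_{u_{n-1}}$. By (4),

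$$s_t=(\sigma_t\wedge b)\vee a$$

is a selection on $[t_{n-1},u_{n-1}]$. It is isotone within each class, but it cannot be isotone on this whole interval. Hence the interval contains inequivalent $t_n<u_n$ with $s_{t_n}\not\le s_{u_n}$. Put

$$a_n=\sigma_{t_n}\wedge b\in X_{t_n},\qquad b_n=s_{u_n}\in X_{u_n}.$$

Since $a\le b_n$ and $a_n\vee a\not\le b_n$, we have $a_n\not\le b_n$. For $m<n$ we have $a_n\le b\le b_m$ and $a_m\le a\le b_n$. The pairs $(a_n,b_n)$ with $n\ge1$ therefore form an infinite crown, a contradiction. ∎

Infinite-dimensional Banach lattices have infinite crowns. In the separable case, closedness can take the place of the crown condition. The proof takes a limit in the familiar construction of a selection by successive joins and meets.

THEOREM 3.2. *Let $S$ be a lattice with a complete separable metric $d$ for which the maps $x\mapsto x\vee z$ and $x\mapsto x\wedge z$ are nonexpansive. If $T\subseteq E^1$, then every ascending family $(X_t)_{t\in T}$ of closed sets has an isotone selection.*

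*Proof.* For each $G$ in a countable base, choose a countable cofinal and coinitial subset of $\{t:X_t\cap G\ne\emptyset\}$. For each $r$ in this subset choose $z\in X_r\cap G$. This gives countably many pairs $(r,z)$. For any $t$ and $\varepsilon>0$, there are such pairs $(r,z)$ and $(r',z')$ with $r\le t\le r'$ and $d(z,z')<\varepsilon$.

To a pair $(r,z)$ associate the map $p_t(x)$ equal to $x\wedge z$, $z$, or $x\vee z$ according as $t<r$, $t=r$, or $t>r$. It is nonexpansive in $x$, is isotone in $x$ and in $t$, and carries $X_t$ into itself.

For the two pairs above, the composite $p_tp'_t$ has its range within $2\varepsilon$ of $z$. Indeed, $y=p'_t(x)$ satisfies $y\le z'$, the point $p_t(y)$ is $z$ or $y\vee z$, and $d(y\vee z,z')=d(y\vee z,y\vee z')<\varepsilon$.

List the pairs, with repetitions, so that every ordered choice of two occurs consecutively. Let $p^1_t,p^2_t,\dots$ be the associated maps. The ranges of the composites $p^1_t\cdots p^n_t$ are nested, and their diameters tend to zero. Thus $s_t=\lim_n p^1_t\cdots p^n_t(x)$ exists and does not depend on $x$. Taking $x\in X_t$ shows that $s_t\in X_t$. The order is closed because $\vee$ is continuous, so using the same $x$ for $t\le u$ shows that $s_t\le s_u$. ∎

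## 4. SELECTIONS OVER AN ARBITRARY POSET

The induction in the next proof follows the plan used in [3] for convex sublattices. Lemmas 2.2 and 2.3 allow it to be carried out for all sublattices.

THEOREM 4.1. *Every narrow lattice is selective.*

*Proof.* Let $\mathcal C$ be the class of posets $P$ for which $D(P)$ is selective. It contains the one-point poset, by Lemma 2.3. It is closed under augmentation, which replaces $D(P)$ by a sublattice. It is closed under duality, which replaces $D(P)$ by its dual. By the theorem of [1], it remains to consider a lexicographic sum $P$ of posets $P_q\in\mathcal C$ over a poset $Q$ that is a chain or is well-quasi-ordered.

Suppose $Q$ is a chain. Let $B_q$ consist of the down-sets that contain every $P_r$ with $r<q$ and miss every $P_r$ with $r>q$. This sublattice is isomorphic to $D(P_q)$. A down-set that belongs to no $B_q$ is a union of summands, and we treat it as a one-point sublattice. These sublattices cover $D(P)$, and of any two one lies below the other. Lemma 2.3 applies.

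Suppose $Q$ is well-quasi-ordered. Then $D(Q)$ has no infinite strictly decreasing sequence. Otherwise, choosing $q_n$ in the $n$th successive difference would give $q_m\not\le q_n$ for all $m<n$, and Ramsey's theorem would produce an infinite antichain or strictly decreasing sequence in $Q$.

For $x\in D(P)$ let $\rho(x)=\{q:x\cap P_q\ne\emptyset\}\in D(Q)$. The map $\rho$ is isotone and preserves unions. Let $(X_t)$ be ascending. Since $X_t$ is closed under intersection, a minimal value of $\rho$ on $X_t$ is its least value $\rho_t$. Put $Y_t=\{x\in X_t:\rho(x)=\rho_t\}$.

If $t\le u$, $x\in Y_t$, and $y\in Y_u$, then $x\cap y\in X_t$, and so

$$\rho_t\subseteq\rho(x\cap y)\subseteq\rho_t\cap\rho_u.$$

It follows that $\rho(x\cap y)=\rho_t$ and $\rho(x\cup y)=\rho_u$. Thus $(Y_t)$ is ascending.

The homomorphisms $h_q(x)=x\cap P_q$ into $D(P_q)$ separate points. On $Y_t$, the map $h_q$ has the constant value $\emptyset$ if $q\notin\rho_t$. It has the constant value $P_q$ if $q$ is a nonmaximal element of $\rho_t$. The maximal elements of $\rho_t$ form an antichain, which is finite. Lemma 2.2 now gives an isotone selection. ∎

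THEOREM 4.2. *A compact sublattice $S$ of $E^\infty$ with no infinite crown is narrow.*

*Proof.* By compactness, $S$ contains the coordinatewise supremum and infimum of each of its nonempty subsets. For $c$ strictly between the minimum and the maximum of $x_n$ on $S$, let $j(n,c)$ be the least $x\in S$ with $x_n\ge c$. Then

$$j(n,c)\le x\quad\text{if and only if}\quad x_n\ge c\qquad(x\in S). \tag{6}$$

Each coordinate of $j(n,c)$ is monotone in $c$, so $j(n,\cdot)$ is continuous outside a countable set. Let $P\subseteq S$ consist of the points $j(n,c)$ for which $c$ is a point of continuity of $j(n,\cdot)$. By (6), the map $x\mapsto\{p\in P:p\le x\}$ is a homomorphism into $D(P)$. It is one-to-one because the points of continuity are dense. We must show that $P$ has no infinite antichain.

Suppose the points $p_i=j(n_i,c_i)$, $i\ge 1$, form one, with $j(n_i,\cdot)$ continuous at $c_i$. Put $\xi_i(x)=x_{n_i}-c_i$. Then $\xi_i(p_i)\ge0$, and $\xi_i(p_l)<0$ for $l\ne i$. Passing to a subsequence, assume that $p_i\to p\in S$.

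If no $p_i$ is below $p$, then $\xi_i(p)<0$ for every $i$. Hence $b_i=\sup_{l\ne i}p_l$ has $\xi_i(b_i)<0$, and the pairs $(p_i,b_i)$ form an infinite crown.

Otherwise we may assume that $p_1\le p$. For $i>1$ let $a_i=j(n_i,c)$, with $c$ slightly greater than $c_i$. By continuity we can arrange that $\xi_1(a_i)<0$. Then $p\not\le a_i$, so $p_l\le a_i$ for only finitely many $l$. Moving $c$ closer to $c_i$ and using continuity again, we get $\xi_l(a_i)<0$ for all $l\ne i$. Let $b_i=\sup\{a_l:l>1,\ l\ne i\}$. Then $\xi_i(b_i)\le0<\xi_i(a_i)$, and again we have an infinite crown. ∎

## 5. ASCENDING FAMILIES WITH NO ISOTONE SELECTION

Let $N$ be the set of integer pairs $(n,k)$ with $n\ge1$ and $k\ge0$. For $t\in[0,1]$ put

$$A_t=\{(n,k)\in N:\ k<2^nt\ \text{ or }\ k=\lfloor2^nt\rfloor+2\}.$$

Each $A_t$ is infinite. If $t<u$, then $A_t\setminus A_u$ is finite, because its members satisfy $2^nu\le k\le2^nt+2$.

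LEMMA 5.1. *There is no family of sets $x_t\subseteq N$, isotone in $t\in[0,1]$, such that each $x_t$ differs from $A_t$ by a finite set.*

*Proof.* Otherwise uncountably many $t$ share the same finite symmetric difference $F$. For any two of these with $t<u$, we have $A_t\setminus A_u\subseteq F$. Choose $m$ larger than every first coordinate in $F$, and choose two such parameters $t<u$ with $\lfloor2^mt\rfloor=\lfloor2^mu\rfloor$.

At the first $n>m$ where the integer parts differ, $\lfloor2^nu\rfloor=\lfloor2^nt\rfloor+1$. Then $(n,\lfloor2^nt\rfloor+2)$ is in $A_t\setminus A_u$ but not in $F$. ∎

For complete lattices and an unrestricted parameter set, the following result is contained in [3]. Here the parameter is real.

THEOREM 5.1. *Suppose every nonempty countable subset of $S$ that is bounded above has a supremum. If $S$ has an infinite crown, then some ascending family $(X_t)_{t\in[0,1]}$ in $S$ has no isotone selection.*

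*Proof.* Index countably many pairs of the crown by $N$, leaving one pair aside. The upper element of that pair bounds all $a_i$ with $i\in N$. Thus $a(A)=\sup_{i\in A}a_i$ exists for each nonempty $A\subseteq N$. By (3), $a_i\le a(A)$ if and only if $i\in A$. Let

$$X_t=\{x:\ a(A_t\setminus F)\le x\le a(A_t\cup F)\text{ for some finite }F\subseteq N\}.$$

Given $t\le u$, $x\in X_t$, and $y\in X_u$, take one finite $F$ that serves for both points and contains $A_t\setminus A_u$. Each of the two bounds for $t$ is then below the corresponding bound for $u$. Hence $x\wedge y\in X_t$ and $x\vee y\in X_u$. An isotone selection $s_t$ would give sets $x_t=\{i\in N:a_i\le s_t\}$ that contradict Lemma 5.1. ∎

EXAMPLE 5.1. Failure can occur with a fixed compact constraint set. Let $S$ consist of the pairs $(x,r)$, with $x\subseteq N$ and $r\in[0,1]$, such that $x$ contains $(n,k)$ when $k<2^nr$ and omits it when $k>2^nr+2$. This is a compact sublattice of $\{0,1\}^N\times[0,1]$. Let $\varphi(x,r)$ count the infinite sets among $x\setminus A_r$ and $A_r\setminus x$.

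For fixed $r$, the function $\varphi$ is submodular in $x$. For $(x,r)$ and $(y,r')$ in $S$ with $r<r'$, the set $x\setminus y$ is finite, so the submodular inequality holds with equality. Hence $f((x,r),t)=\varphi(x,r)+(r-t)^2$, with $S_t=S$ and $T=[0,1]$, is a complementary problem.

Its optimal solutions are the points $(x,t)\in S$ for which $x$ differs finitely from $A_t$. These include $(A_t,t)$, so $T^*=T$. By Lemma 5.1 there is no isotone optimal selection.

The remaining examples share a parameter set. Let $V$ be the set of finite sequences of positive integers and $W$ the set of infinite ones. Order $T_0=V\cup W$ by the initial segment relation. For $v<t$, let $c(v,t)$ be the term of $t$ that immediately follows $v$.

The poset $T_0$ is isomorphic to a subset of $E^2$. To see this, assign nondegenerate closed intervals $J_v$ to the members of $V$. The intervals of the one-term extensions of $v$ are taken disjoint, contained in $J_v$, and at most half as long. For $w\in W$, let $J_w$ be the one-point set $\bigcap_{v<w}J_v$. Then $t\mapsto(\min J_t,-\max J_t)$ is an order embedding.

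EXAMPLE 5.2. *A complete lattice of breadth two can contain an ascending family over $T_0$ with no isotone selection.* For $w\in W$ and an integer $n$, put

$$e(w,n)=\{(v,m)\in V\times\mathbb Z:\ v<w,\ m+c(v,w)\le n\}.$$

Let $S$ be the complete lattice of all intersections of these sets, including $V\times\mathbb Z$ itself. For $v\in V$, let $e(v,m)$ be the least member of $S$ containing $(v,m)$. Then $e(t,m)$ is isotone in $m$, and $e(v,m)\subseteq e(t,m+c(v,t))$ whenever $v<t$. Consequently the sets

$$X_t=\{x\in S:\ e(t,-m)\subseteq x\subseteq e(t,m)\text{ for some }m\ge0\}$$

form an ascending family.

Suppose $s_t$ were an isotone selection. Each $s_v$ contains some $(v,m_v)$. Choose $w$ term by term so that $m_v+c(v,w)$ is at least the length of $v$ for every $v<w$. Then $s_w$ contains all these points and so lies in no $e(w,n)$, a contradiction.

Now suppose $S$ had a crown of three pairs. Choose $(v_i,m_i)\in a_i\setminus b_i$, and choose $e(w_i,n_i)\supseteq b_i$ omitting this point. Then $(v_i,m_i)\in e(w_j,n_j)$ if and only if $i\ne j$. Any two of the $v_i$ have a common extension, so they are comparable. They are distinct, because for a fixed $v$ the sets $\{j:(v,m)\in e(w_j,n_j)\}$ are nested as $m$ varies.

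Relabel so that $v_1<v_2<v_3$. Both $w_1$ and $w_2$ extend $v_3$. Writing $c_i=c(v_i,v_3)$ for $i=1,2$, we obtain

$$m_1+c_1>n_1\ge m_2+c_2>n_2\ge m_1+c_1,$$

which is impossible.

Thus the chain hypothesis cannot be dropped from Theorem 3.1. The sets $X_t$ are order-convex, so the selection theorem of [3] also does not extend to all complete lattices with no copy of the power set of the integers.

EXAMPLE 5.3. *Distributivity and the absence of an infinite crown do not suffice over $T_0$.* For $w\in W$, define $y_w:V\to[0,1]$ by $y_w(v)=1/c(v,w)$ if $v<w$, and $y_w(v)=0$ otherwise. Let $S$ consist of the joins of finitely many $y_w$, possibly none, with one finitely supported function from $V$ to $[0,1]$. Since $y_w\wedge y_{w'}$ has finite support for $w\ne w'$, this is a sublattice of $[0,1]^V$.

For $x\in S$, the set $W(x)=\{w:y_w\le x\}$ is finite, and $x$ differs in only finitely many coordinates from the join of these $y_w$. Suppose there were an infinite crown, and put $\beta_n=b_1\wedge\cdots\wedge b_n$. The sets $W(\beta_n)$ decrease, so they are eventually constant. From then on the decreasing sequence $\beta_n$ changes only on a fixed finite set of coordinates. But $\beta_n$ is smaller than $\beta_{n-1}$ in any coordinate where $a_n$ exceeds $b_n$, and these coordinates are distinct for distinct $n$. So there is no infinite crown.

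Let $X_v$ consist of the functions whose support is exactly $\{v':v'\le v\}$. Let $X_w$ consist of the joins of $y_w$ with functions supported on finitely many initial segments of $w$. This family is ascending. Given an isotone selection, choose $w$ so that $1/c(v,w)<s_v(v)$ for every $v<w$. Then $s_w$ exceeds $y_w$ in infinitely many coordinates, a contradiction.

## 6. ISOTONE OPTIMAL SELECTIONS

We now return to (1).

THEOREM 6.1. *A complementary problem has an isotone optimal selection on $T^*$ under either of the following conditions:*

*(a) $T$ is a chain and $S$ has no infinite crown;*

*(b) $T$ is any poset and $S$ is narrow.*

*Proof.* The family $(S_t^*)_{t\in T^*}$ is ascending. Apply Theorem 3.1 or Theorem 4.1. ∎

THEOREM 6.2. *Let $S$ be a lattice in which every nonempty countable subset that is bounded above has a supremum. The following are equivalent:*

*(i) $S$ has no infinite crown;*

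*(ii) every complementary problem on $S$ with $T$ a chain has an isotone optimal selection;*

*(iii) every complementary problem on $S$ with $T=[0,1]$ has an isotone optimal selection.*

*If $S$ is a compact sublattice of $E^\infty$, these are also equivalent to each of the following:*

*(iv) $S$ is narrow;*

*(v) every complementary problem on $S$, over any poset $T$, has an isotone optimal selection.*

*Proof.* Theorem 6.1 shows that (i) implies (ii), and (ii) plainly implies (iii). If (i) fails, take $f=0$ and let $S_t$ be the family of Theorem 5.1; then (iii) fails. For compact $S\subseteq E^\infty$, Theorem 4.2 shows that (i) implies (iv), and Theorem 6.1 shows that (iv) implies (v). Finally, (v) implies (iii). ∎

Example 5.3 shows that (i) does not imply (v) for arbitrary sublattices of $E^\infty$.

The next result asks for compactness only in the variables that Theorem 6.1 does not cover.

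THEOREM 6.3. *Consider a complementary problem and a lattice homomorphism $h:S\to K$. Suppose that $K$ is narrow, or that $T$ is a chain and $K$ has no infinite crown. Suppose also that each nonempty set $S_t\cap h^{-1}(k)$ is compact in a topology finer than its interval topology, and that $f(\cdot,t)$ is lower semicontinuous on it. Then there is an isotone optimal selection on $T^*$.*

*Proof.* By Lemma 2.1 and Theorem 4.1 or 3.1, there are isotone $k_t\in h(S_t^*)$, and the sets $Y_t=S_t^*\cap h^{-1}(k_t)$ are ascending. Since $Y_t$ is nonempty, it is the set of minimizers of $f(\cdot,t)$ on the sublattice $S_t\cap h^{-1}(k_t)$. It therefore has a least element $s_t$. For $t\le u$ we have $s_t\wedge s_u\in Y_t$, and so $s_t\le s_u$. ∎

When $K$ has one point, this proof returns the least optimal solutions of [8, Theorem 6.2]. When $h$ is the identity, the topological hypotheses hold trivially and we recover Theorem 6.1.

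THEOREM 6.4. *Consider a complementary problem in which $S$ is a separable Banach lattice and $T\subseteq E^1$. If each $S_t$ is closed and each $f(\cdot,t)$ is lower semicontinuous on $S_t$, then there is an isotone optimal selection on $T^*$.*

*Proof.* The sets $S_t^*$ are closed and ascending, so Theorem 3.2 applies. ∎

This covers $C[0,1]$, where a closed bounded sublattice need not have a least element. Separability cannot be omitted. In $\ell^\infty(N)$ the closed sets $1_{A_t}+c_0(N)$ are ascending, and for an isotone selection $s_t$ the sets $\{i:s_t(i)>1/2\}$ would contradict Lemma 5.1.

Consider again the project lattice (2). The map $x\mapsto\{(i,c):0<c\le x_i\}$ embeds it in $D(P)$, where $P$ is the lexicographic sum of copies of $(0,1]$ over $A$. If $A$ has no infinite antichain, then neither has $P$, and Theorem 6.1(b) applies.

An antichain in $A$ gives a crown of the same size. For each of its members $i$, take $a_i$ to be the indicator of $\{j:j\le i\}$ and $b_i$ the indicator of $\{j:j\not\ge i\}$. Since (2) is complete, Theorem 6.2 supplies a counterexample whenever $A$ has an infinite antichain. This proves the statement in the introduction. When $A$ is the product of two copies of the positive integers, all antichains are finite but their sizes are unbounded. The lattice (2) is then selective, although it embeds in no finite product of chains.

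For a real parameter, Theorem 6.1(a) applies to every lattice contained in $E^n$ as a subposet. Such lattices need not be distributive or be sublattices of $E^n$. The equilibrium sets of supermodular games studied by Zhou [10] are one source of lattices that are not sublattices.

The proofs of Theorems 6.1 and 6.4 use complementarity only to make $(S_t^*)$ ascending. Both theorems therefore remain true under the ordinal hypotheses of Milgrom and Shannon [6], restated for minimization.

## 7. CROWNS AND COMPACTNESS

Compactness and semicontinuity do two things in [8]: they make the minimum attained, and they supply extreme optimal solutions. The results here replace only the second. They do not assert that an optimum exists, and the selection obtained need not be least or greatest. They also do not subsume the theorems of [4, 9] on weakly ascending families, for which some further hypothesis is needed even on the real line [5].

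Two questions remain open here when the parameter set is arbitrary. The first is whether every lattice contained in $E^n$ as a subposet is selective. Example 5.2 shows that finite breadth alone is not enough. The second is whether (i) implies (v) in Theorem 6.2 for compact sublattices of an uncountable product of real lines. The proof of Theorem 4.2 uses countability to find its points of continuity.
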